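\documentclass[envcountsame]{llncs}
\usepackage{a4wide}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{xspace}

\newcommand{\ea}{(1+1)~EA\xspace}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\pr}[1]{\mathsf{Pr}\left(#1\right)}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\pmut}{\mathsf{pmut}_{\beta}}
\newcommand{\unif}{\mathsf{unif}_{1}}
\renewenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Evolutionary Algorithms and Submodular Functions: Beyond One Third in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The heavy-tailed mutation operator $\pmut$ flips $k$ random bits with probability proportional to $k^{-\beta}$. Friedrich, G\"obel, Quinzan and Wagner proved that the \ea with this operator reaches a $(1/3-\varepsilon/n)$-approximation on non-negative submodular functions in expected time $\bigo{\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta}$.

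We show that the same algorithm exceeds the ratio $1/3$ in expectation after only $\bigo{n}$ fitness evaluations, for every $\beta\ge 2.46$. The ratio is above $0.395$ for $\beta=3.5$, above $2/5$ for $\beta=4$, and our bound tends to $\sqrt2-1$ as $\beta$ grows. Standard bit mutation also exceeds $1/3$. For every $\beta>1$ we lower the expected time to reach $1/3-\varepsilon/n$ to $\bigo{n\log\frac n\varepsilon+n^\beta}$.

Finally, we prove that a condition on $\beta$ is necessary. On the weighted maximum directed cut problem, the algorithm achieves a constant ratio above $1/3$ in polynomial time if and only if $\beta>2$.
\end{abstract}

\section{Introduction}
The mutation operator of the \ea decides how the search effort is divided between short and long jumps. Standard bit mutation, $\unif$, flips every bit with probability $1/n$ and almost never jumps far. Doerr et al.~\cite{DLMN} make long jumps likely by drawing the mutation rate from a power law. Friedrich et al.~\cite{FGQW} draw the number of flipped bits itself from a power law with exponent $\beta>1$. Their operator, $\pmut$, even complements the whole string with probability $\Theta(n^{-\beta})$.

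Complementation is relevant to the maximization of a non-negative submodular function. Feige et al.~\cite{FMV} show that the better of a local optimum and its complement is a $1/3$-approximation. Qian et al.~\cite{Qian} deduce that a multi-objective evolutionary algorithm with a complementation step reaches the ratio $1/3-\varepsilon/n$ in expected time $\bigo{\frac1\varepsilon n^4\log n}$. The main theorem of Friedrich et al.~\cite{FGQW} gives the same ratio for the \ea with $\pmut$, in expected time $\bigo{\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta}$. They also show that $\bigo{\frac1\varepsilon n^3+n^\beta}$ evaluations suffice with constant probability. To our knowledge these are still the best guarantees for the \ea on this problem.

Algorithms designed for the problem do better. Feige et al.~\cite{FMV} obtain $2/5$ by local search on a smoothed objective, and Oveis Gharan and Vondr\'ak~\cite{OGV} obtain $0.41$ by a form of simulated annealing. Buchbinder et al.~\cite{BFNS} obtain $1/2$, the best constant possible with polynomially many queries~\cite{FMV}. Closest to our analysis is the recent work of Graur et al.~\cite{GGPS} and, independently, Hajiaghayi~\cite{Haj}. They prove that the positive increments of the function along a random maximal chain certify the ratio $\sqrt2-1$. In particular, one greedy pass from the empty set in random order achieves this ratio~\cite{GGPS}.

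We ask what the unmodified \ea achieves. It starts at a random point, revisits bits, and accepts harmful flips whenever they occur together with more useful ones.

\subsubsection*{A Better Ratio in Linear Time}
Our main result (Section~\ref{sec:main}) is that the \ea with $\pmut$ has expected ratio above $1/3$ after $\bigo n$ evaluations, for all $\beta\ge2.46$. The analysis makes no use of local optima. It counts the progress made when a bit is selected for the first time, and compares this progress with a random chain. The comparison holds for every static unbiased operator, and its loss depends on a single parameter of the operator. We combine it with a weighted extension of the chain inequality of~\cite{GGPS,Haj}. The result also covers $\unif$, so a heavy tail is not needed to pass $1/3$ in expectation.

This is a fixed-budget guarantee, whereas the main theorem of~\cite{FGQW} bounds an expected hitting time. In Section~\ref{sec:time} we improve the hitting time too. For every $\beta>1$ and every initial solution, the term $\frac1\varepsilon n^3\log\frac n\varepsilon$ can be replaced by $n\log\frac n\varepsilon$.

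\subsubsection*{A Threshold for the Exponent}
In Section~\ref{sec:dicut} we turn to directed cuts. Here every $\beta>2$ gives an expected ratio above $1/3$. For $1<\beta\le2$ we construct graphs on which, with high probability, the algorithm moves from its random initial solution to a cut of ratio about $1/3$ and stays there for almost exponential time. Thus for $\beta\le2$ the constant in~\cite{FGQW} is the best possible. Table~\ref{tab:bounds} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
operator & ratio & evaluations & reference\\
\midrule
$\pmut$, $\beta>1$ & $1/3-\varepsilon/n$ & $\bigo{\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta}$ & \cite{FGQW}\\
$\pmut$, $\beta>1$ & $1/3-\varepsilon/n$ & $\bigo{n\log\frac n\varepsilon+n^\beta}$ & Theorem~\ref{thm:time}\\
$\pmut$, $1<\beta\le2$ & any constant $<1/3$ & $\bigo n$ & Theorem~\ref{thm:time}\\
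$\pmut$, $1<\beta\le2$ & any constant $>1/3$ & at least $\exp(n^{1-o(1)})$ & Theorem~\ref{thm:lower}\\
\midrule
$\pmut$, $\beta=2.5$ & $0.342$ & $\bigo n$ & Corollary~\ref{cor:main}\\
$\pmut$, $\beta=3.5$ & $0.395$ & $\bigo n$ & Corollary~\ref{cor:main}\\
$\pmut$, $\beta=4$ & $0.402$ & $\bigo n$ & Corollary~\ref{cor:main}\\
$\pmut$, $\beta$ large & $0.414$ & $\bigo n$ & Corollary~\ref{cor:main}\\
$\unif$ & $0.337$ & $\bigo n$ & Corollary~\ref{cor:main}\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case bounds for the \ea on non-negative submodular functions. The upper part lists expected hitting times. The lower part lists expected ratios after a fixed number of evaluations; each of these ratios is also reached with constant probability.}
\label{tab:bounds}
\end{table}

\section{Preliminaries}
\subsection{The \ea and Mutation Operators.}
We identify bit strings with subsets of a set $V$ of size $n\ge2$, and we write $\oplus$ for the symmetric difference. A \emph{static unbiased operator} (see e.g.~\cite{DJL}) is given by a distribution $(p_0,\dots,p_n)$. It draws $k$ with probability $p_k$ and then a uniformly random $k$-subset of $V$, called the \emph{mask}.

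The \ea chooses $x_0\subseteq V$ uniformly at random. In step $t\ge1$ it draws an independent mask $M_t$ and evaluates $y=x_{t-1}\oplus M_t$. It sets $x_t=y$ if $f(y)\ge f(x_{t-1})$, and $x_t=x_{t-1}$ otherwise.

\begin{definition}
Consider a static unbiased operator with $p_1>0$, and let $m=\sum_k kp_k$ be its mean mask size. The \emph{spread} of the operator is $m/p_1$.
\end{definition}

Flipping exactly one bit, as in randomized local search, has spread $1$. The operator $\unif$ has $m=1$ and spread $(1-1/n)^{1-n}\le e$. The operator $\pmut$ has $p_k=k^{-\beta}/H_n^\beta$ for $1\le k\le n$, where $H_n^\beta=\sum_{k=1}^nk^{-\beta}\le\zeta(\beta)$. Its spread is $H_n^{\beta-1}$. This is at most $\zeta(\beta-1)$ for $\beta>2$, and it is unbounded for $\beta\le2$. We always treat $\beta$ as a constant.

\subsection{Submodular Functions.}
For $f\colon2^V\to\mathbb R_{\ge0}$ let $f_v(S)=f(S\cup\{v\})-f(S\setminus\{v\})$. The function $f$ is \emph{submodular} if every $f_v$ is non-increasing with respect to inclusion. Equivalently, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. We fix a maximizer $C$ and put $\opt=f(C)$. The case $\opt=0$ is trivial, so outside Section~\ref{sec:lower} our proofs assume $\opt=1$.

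Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The total gains of single insertions and deletions at $S$ are
\[
G_{\rm in}(S)=\sum_{v\notin S}f_v(S)^+,\qquad G_{\rm del}(S)=\sum_{v\in S}f_v(S)^-,\qquad G=G_{\rm in}+G_{\rm del}.
\]
Inserting the elements of $C\setminus S$, or deleting those of $S\setminus C$, one at a time gives
\begin{equation}\label{eq:local}
f(S\cup C)\le f(S)+G_{\rm in}(S),\qquad f(S\cap C)\le f(S)+G_{\rm del}(S).
\end{equation}
For $A\subseteq V$, let $A(q)$ contain each element of $A$ independently with probability $q$.

\begin{lemma}[Lemma 2.2 in Feige et al.~\cite{FMV}]\label{lem:sample}
If $g$ is submodular, then $\expect{g(A(q))}\ge(1-q)g(\emptyset)+q\,g(A)$.
\end{lemma}

\subsection{Hoeffding's Inequality.}
The following bound is needed only in Section~\ref{sec:lower}.

\begin{lemma}[Hoeffding~\cite{Hoe}]\label{lem:hoeffding}
Let $Y$ count the successes in $N$ independent trials, or in $N$ draws without replacement. Then $\pr{|Y-\expect Y|\ge s}\le2\exp(-2s^2/N)$ for all $s>0$.
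\end{lemma}

\section{The Unconstrained Submodular Maximization Problem}
In this section $f$ is an arbitrary non-negative submodular function.

\subsection{Linearly many steps beat one third.}\label{sec:main}
For $q\in[0,1]$ define
\[
D(q)=\expect{f(V(q))},\qquad u(q)=\sum_{v\in V}\expect{f_v(V(q))^+},\qquad d(q)=\sum_{v\in V}\expect{f_v(V(q))^-}.
\]
These are polynomials in $q$, and differentiating coordinate by coordinate gives $D'=u-d$. By submodularity $u-d$ is non-increasing, so $D$ is concave. The analysis rests on the two quantities
\[
\varphi=D(1/2)=\expect{f(x_0)},\qquad \Gamma=\int_{1/2}^1u(q)\,\mathrm dq+\int_0^{1/2}d(q)\,\mathrm dq .
\]
To interpret $\Gamma$, start at a uniformly random set and follow one random chain up to $V$ and another down to $\emptyset$. Then $\Gamma$ is the expected sum of all increases of $f$ along the two chains. We first show that the \ea collects a fixed share of this sum, whatever its multi-bit mutations do.

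\begin{lemma}\label{lem:coupling}
For every static unbiased operator with $p_1>0$ and every $t\ge0$,
\[
\expect{f(x_t)}\ge\varphi+\frac{p_1}{m}\left(1-\left(1-\frac mn\right)^t\right)\Gamma .
\]
\end{lemma}
\begin{proof}
Let $\mu=m/n\in(0,1)$ be the probability that a mask contains a given element. Put $W_s=M_1\cup\dots\cup M_s$, with $W_0=\emptyset$, and let $\tau_v$ be the first step whose mask contains $v$. Elements outside $W_s$ still have their initial state, so
\begin{equation}\label{eq:sandwich}
x_0\setminus W_s\subseteq x_s\subseteq x_0\cup W_s .
\end{equation}
Define
\[
\gamma_v(s)=\begin{cases}
f_v(x_0\cup W_{s-1})^+&\text{if }v\notin x_0,\\
f_v(x_0\setminus W_{s-1})^-&\text{if }v\in x_0.
\end{cases}
\]
Suppose that $v\notin W_{s-1}$ and $M_s=\{v\}$. Then step $s$ gains $f_v(x_{s-1})^+$ if $v\notin x_0$, and $f_v(x_{s-1})^-$ if $v\in x_0$. By \eqref{eq:sandwich} and submodularity, the gain is at least $\gamma_v(s)$ in both cases.

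Let $g_v(s)=\expect{\gamma_v(s)\mid v\notin W_{s-1}}$. No step decreases the fitness, and $M_s$ is independent of $x_0,M_1,\dots,M_{s-1}$. Hence
\begin{equation}\label{eq:gain}
\expect{f(x_t)}-\varphi\ge\sum_{v}\sum_{s=1}^t(1-\mu)^{s-1}\frac{p_1}n\,g_v(s)=\frac{p_1}m\sum_v\sum_{s=1}^t\pr{\tau_v=s}g_v(s).
\end{equation}
Given $v\notin W_{s-1}$, the set $W_{s-1}$ is a union of $s-1$ independent masks, each conditioned to avoid $v$, and it is independent of $x_0$. Adding one more such mask cannot increase $\gamma_v$. Thus $g_v$ is non-increasing, and
\[
\sum_{s=1}^t\pr{\tau_v=s}g_v(s)\ge\pr{\tau_v\le t}\sum_{s=1}^\infty\pr{\tau_v=s}g_v(s)=\left(1-(1-\mu)^t\right)\expect{\gamma_v(\tau_v)}.
\]
The equality uses the independence of $M_s$ from the past once more. By \eqref{eq:gain}, it remains to prove $\sum_v\expect{\gamma_v(\tau_v)}\ge\Gamma$.

Order $V$ by increasing $\tau_v$, breaking ties uniformly at random. The law of the masks is invariant under permutations of $V$, so this order is uniformly random. It is also independent of $x_0$. Draw $n$ further independent uniform numbers from $[0,1]$, sort them, and assign them to the elements in this order. The resulting labels $\theta_v$ are independent, uniform, and independent of $x_0$. Moreover, $W_{\tau_v-1}$ is contained in $B_v=\{w:\theta_w<\theta_v\}$. Replacing $W_{\tau_v-1}$ by $B_v$ therefore does not increase $\gamma_v(\tau_v)$.

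Condition on $\theta_v=\theta$ and on whether $v\in x_0$. The elements $w\ne v$ lie in $x_0\cup B_v$ independently with probability $(1+\theta)/2$. Likewise, they lie in $x_0\setminus B_v$ independently with probability $(1-\theta)/2$. Since $f_v(S)$ does not depend on whether $v\in S$, we obtain
\[
\sum_v\expect{\gamma_v(\tau_v)}\ge\frac12\int_0^1\left(u\Big(\frac{1+\theta}2\Big)+d\Big(\frac{1-\theta}2\Big)\right)\mathrm d\theta=\Gamma .
\]
\end{proof}

For an operator of spread $R$ we thus need a lower bound on $\varphi+\Gamma/R$. Define
\begin{equation}\label{eq:alpha}
\alpha(R)=\begin{cases}
\dfrac1{1+\sqrt{1+R}}&\text{if }1\le R\le2,\\[3mm]
\dfrac{\sqrt{w(4-w)}-1}{R},\ \text{ where }w=e^{R/2-1},&\text{if }2<R\le3.
\end{cases}
\end{equation}
Since $\varphi+\Gamma=f(\emptyset)+\int_0^1u$, the case $R=1$ of the next lemma is the chain inequality of Graur et al.~\cite[Lemma~3.5]{GGPS} and Hajiaghayi~\cite{Haj}. The proof in~\cite{GGPS} also uses the bounds \eqref{eq:ud} below, with weights that make the terms telescope. The case $R>1$ requires a trade-off between $\varphi$ and $\Gamma$. We obtain it by folding the interval $[0,1]$ at $1/2$.

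\begin{lemma}\label{lem:weighted}
For all $1\le R\le3$ we have $\varphi+\Gamma/R\ge\alpha(R)\,\opt$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sample}, applied to $f$ and to $S\mapsto f(C\cup S)$, gives $\expect{f(V(q)\cap C)}\ge q$ and $\expect{f(V(q)\cup C)}\ge1-q$. We also have $\expect{G_{\rm in}(V(q))}=(1-q)u(q)$ and $\expect{G_{\rm del}(V(q))}=q\,d(q)$. Taking expectations in \eqref{eq:local} yields, for $0<q<1$,
\begin{equation}\label{eq:ud}
u(q)\ge1-\frac{D(q)}{1-q},\qquad d(q)\ge1-\frac{D(q)}q .
\end{equation}
For $1/2\le q<1$ put $A(q)=u(q)+d(1-q)\ge0$ and $\Phi(q)=D(q)+D(1-q)$. Then $\Gamma=\int_{1/2}^1A$, and $\Phi(q)\le\Phi(1/2)=2\varphi$ by concavity. Also, $A(q)-\Phi'(q)=d(q)+u(1-q)$. So \eqref{eq:ud} gives
\begin{equation}\label{eq:two}
A(q)\ge2-\frac{\Phi(q)}{1-q},\qquad A(q)\ge2+\Phi'(q)-\frac{\Phi(q)}q .
\end{equation}

Let $1/2\le q_0\le Q<1$ satisfy $Q^2\le2q_0-q_0^2$, and set
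\[
\lambda(q)=\frac{Q^2-q^2}{2q(1-q)} .
\]
On $[q_0,Q]$ we have $0\le\lambda\le1$, because $\lambda(q)\le1$ is equivalent to $Q^2\le2q-q^2$. Differentiating $q(1-q)\lambda=(Q^2-q^2)/2$ shows that
\[
\lambda'=-\frac{1-\lambda}{1-q}-\frac\lambda q .
\]
Adding the two bounds in \eqref{eq:two} with weights $1-\lambda$ and $\lambda$ therefore gives $A\ge2+(\lambda\Phi)'$. Since $\lambda(Q)=0$,
\begin{equation}\label{eq:integral}
\int_{q_0}^QA\ge2(Q-q_0)-\lambda(q_0)\Phi(q_0).
\end{equation}

\emph{(Case $R\le2$)} Take $q_0=1/2$ and $Q=\sqrt{1+R}/2$. Then $Q^2\le3/4$, as required, and $\lambda(q_0)=R/2$. So \eqref{eq:integral} gives $\Gamma\ge2Q-1-R\varphi$.

\emph{(Case $R>2$)} Take $q_0=w/2\in(1/2,1)$ and $Q=\sqrt{2q_0-q_0^2}=\sqrt{w(4-w)}/2$. Then $\lambda(q_0)=1$. The second bound in \eqref{eq:two}, together with $\Phi\le2\varphi$, gives
\[
\int_{1/2}^{q_0}A\ge2q_0-1+\Phi(q_0)-2\varphi-2\varphi\ln w .
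\]
We add \eqref{eq:integral} and use $2+2\ln w=R$. Again $\Gamma\ge2Q-1-R\varphi$.

In both cases $(2Q-1)/R=\alpha(R)$.
\end{proof}

The two lemmas give our main theorem.

\begin{theorem}\label{thm:main}
Let $1\le R\le3$, and consider the \ea with a static unbiased operator of mean mask size $m$ and spread at most $R$. On every non-negative submodular function, and for every $t\ge0$,
\[
\expect{f(x_t)}\ge\left(1-e^{-mt/n}\right)\alpha(R)\,\opt .
\]
\end{theorem}
\begin{proof}
Since $\varphi,\Gamma\ge0$, Lemma~\ref{lem:coupling} gives $\expect{f(x_t)}\ge(1-e^{-mt/n})(\varphi+\Gamma/R)$. Now apply Lemma~\ref{lem:weighted}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\varepsilon<1/4$ and $t=\lceil n\ln(1/\varepsilon)\rceil$. Let $\beta>2$ and $\zeta(\beta-1)\le R\le3$. Then the \ea with $\pmut$ satisfies
\[
\expect{f(x_t)}\ge(1-\varepsilon)\,\alpha(R)\,\opt\qquad\text{and}\qquad\pr{f(x_t)\ge(\alpha(R)-\varepsilon)\opt}\ge\varepsilon/2 .
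\]
The same holds for $\unif$ with $R=e$, and for randomized local search with $R=1$.
\end{corollary}
\begin{proof}
All three operators have $m\ge1$, which gives the first bound. As $\alpha(R)<1/2$ and $f\le1$, it follows that $\alpha(R)-\varepsilon/2\le\expect{f(x_t)}\le\alpha(R)-\varepsilon+\pr{f(x_t)\ge\alpha(R)-\varepsilon}$.
\end{proof}

We have $\zeta(1.46)<2.8$ and $\alpha(2.8)>0.3336$. Hence every $\beta\ge2.46$ gives a ratio above $1/3$ in linear time. When $\zeta(\beta-1)\le2$, in particular for $\beta\ge3$, the guarantee is
\[
\frac{1-\varepsilon}{1+\sqrt{1+\zeta(\beta-1)}} .
\]
The entries of Table~\ref{tab:bounds} come from $\alpha(\zeta(1.5))\approx0.3423$, $\alpha(\zeta(2.5))\approx0.3952$, $\alpha(\zeta(3))\approx0.4026$, $\alpha(1)=\sqrt2-1$ and $\alpha(e)\approx0.3376$. The best of $\lceil\frac2\varepsilon\ln n\rceil$ independent runs reaches the ratio $\alpha(R)-\varepsilon$ with probability at least $1-1/n$.

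\subsection{A shorter hitting time for every exponent.}\label{sec:time}
The analysis in~\cite{FGQW} waits for one particular improving flip at a time. We add up the gains of all single flips, in the manner of multiplicative drift~\cite{DJW}. We also use that a point near the complement is almost as good as the complement. The following lemma has a general target value, because we need it again in Section~\ref{sec:dicut}.

\begin{lemma}\label{lem:hit}
Let $\opt=1$ and $\ell\le1$. Suppose that every $S\subseteq V$ satisfies $f(V\setminus S)\ge\ell$ or $G(S)\ge\ell-f(S)$. Let $\beta>1$ and $0<\delta<1$. From any initial solution, the \ea with $\pmut$ reaches fitness at least $\ell-\delta$ within an expected number of steps of at most
\[
\zeta(\beta)\left(n\Big(1+\ln\frac1\delta\Big)+2\min\Big\{n^\beta,\frac{4n^{\beta-1}}\delta\Big\}\right).
\]
\end{lemma}
\begin{proof}
Consider a step from a solution $S$ with gap $Z=\ell-f(S)>\delta$. We count two types of steps separately.

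\emph{(Type 1: $G(S)\ge Z$)} Use the potential $1+\ln(Z/\delta)$ while $Z>\delta$, and $0$ afterwards. It never increases, and it starts at no more than $1+\ln(1/\delta)$. A fitness gain $g\ge0$ lowers it by at least $\min\{g/Z,1\}$. The gains of the $n$ single flips sum to at least $Z$, so the expected decrease is at least $p_1/n\ge1/(\zeta(\beta)n)$. The expected number of steps of this type is thus at most $\zeta(\beta)n(1+\ln(1/\delta))$.

\emph{(Type 2: $G(S)<Z$)} Now $T=V\setminus S$ has $f(T)\ge\ell$. We use the greedy linear lower bound of Edmonds~\cite{Edm}. Order $V$ so that $T$ is a prefix, and let $c_v$ be the value of $f_v$ at the set of predecessors of $v$. By submodularity, $f(Y)\ge f(\emptyset)+\sum_{v\in Y}c_v$ for all $Y$, with equality for prefixes. The choice $Y=\{v:c_v>0\}$ gives $f(\emptyset)+\sum_vc_v^+\le1$. Hence $\sum_vc_v^-=f(\emptyset)+\sum_vc_v^+-f(V)\le1$, and $\sum_v|c_v|\le2$.

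A mask of size $n-k$ produces $T\oplus B$ for a uniformly random $k$-subset $B$, and
\[
f(T\oplus B)\ge f(T)-\sum_{v\in B}|c_v| .
\]
For $k\le\delta n/4$ the sum has mean at most $\delta/2$. By Markov's inequality, the target is then reached with probability at least $1/2$. There are at least $\max\{1,\delta n/4\}$ such values $k\ge0$, and each has probability at least $n^{-\beta}/\zeta(\beta)$. So the expected number of steps of this type is at most $2\zeta(\beta)n^\beta/\max\{1,\delta n/4\}$.
\end{proof}

\begin{theorem}\label{thm:time}
Let $\beta>1$ and $0<\delta<1/3$. From any initial solution, the \ea with $\pmut$ finds a $(1/3-\delta)$-approximation in expected time $\bigo{n\log\frac1\delta+\min\{n^\beta,n^{\beta-1}/\delta\}}$. For $\delta=\varepsilon/n$ this is $\bigo{n\log\frac n\varepsilon+n^\beta}$.
\end{theorem}
\begin{proof}
As in Feige et al.~\cite{FMV}, submodularity and non-negativity give
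\[
f(S\cup C)+f(V\setminus S)+f(S\cap C)\ge f(C\setminus S)+f(S\cap C)\ge1 .
\]
By \eqref{eq:local}, $G(S)\ge1-2f(S)-f(V\setminus S)$. If $f(V\setminus S)<1/3$, then $G(S)\ge G(S)/2\ge1/3-f(S)$. So Lemma~\ref{lem:hit} applies with $\ell=1/3$.
\end{proof}

\section{The Maximum Directed Cut Problem}\label{sec:dicut}
Let $V$ be the vertex set of a loopless directed graph with non-negative arc weights. Its cut function $f(S)$, the total weight of the arcs from $S$ to $V\setminus S$, is non-negative and submodular. For this class we determine exactly which exponents beat $1/3$.

\subsection{Every exponent above two beats one third.}
Lemma~\ref{lem:coupling} is useful when $\varphi$ is large. For cut functions, complementation is useful when $\varphi$ is small.

\begin{lemma}\label{lem:dicut}
A directed cut function satisfies $f(S)+f(V\setminus S)+G(S)\ge2\,\opt-4\varphi$ for all $S\subseteq V$.
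\end{lemma}
\begin{proof}
By \eqref{eq:local}, the left side is at least $f(S\cap C)+f(S\cup C)+f(V\setminus S)-f(S)$. Every arc has coefficient at least $-1$ in this expression. Consider an arc cut by $C$. Let $a$ indicate that its tail is in $S$, and let $b$ indicate that its head is not. Its coefficient is $a+b+(1-a)(1-b)-ab=1$. The total weight of all arcs is $4\varphi$, so the expression is at least $\opt-(4\varphi-\opt)$.
\end{proof}

\begin{theorem}\label{thm:dicut}
Let $\beta>2$. There is $t=\bigo{n^{\beta-1}}$ such that, on every directed cut function, the \ea with $\pmut$ satisfies
\[
\expect{f(x_t)}\ge\left(\frac13+\frac1{18\,\zeta(\beta-1)}\right)\opt .
\]
\end{theorem}
\begin{proof}
Put $\rho=1/\zeta(\beta-1)$. If $\rho\ge4/5$, we apply Corollary~\ref{cor:main} with $\alpha(5/4)=2/5>1/3+1/18$. So let $\rho<4/5$. Fix a small $\varepsilon>0$, let $t$ be a sufficiently large constant multiple of $n^{\beta-1}$, and put $y=\expect{f(x_t)}+2\varepsilon$.

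By Lemma~\ref{lem:dicut}, the hypothesis of Lemma~\ref{lem:hit} holds with $\ell=1-2\varphi$. By Markov's inequality, $f(x_t)\ge\ell-\varepsilon$ with probability at least $1-\varepsilon$. Hence $y\ge1-2\varphi$. Lemma~\ref{lem:weighted} with $R=5/4$ gives $\Gamma\ge1/2-5\varphi/4$. Together with Lemma~\ref{lem:coupling}, this yields
\[
y\ge\frac\rho2+\Big(1-\frac{5\rho}4\Big)\varphi\ge\frac\rho2+\Big(1-\frac{5\rho}4\Big)\frac{1-y}2 .
\]
Thus $y\ge\frac{4-\rho}{12-5\rho}=\frac13+\frac{2\rho}{36-15\rho}>\frac13+\frac\rho{18}$. The claim follows if $\varepsilon$ is small enough in terms of $\rho$.
\end{proof}

\subsection{One third is tight for exponents up to two.}\label{sec:lower}
Small graphs with a local optimum of ratio $1/3$ are the standard tight examples for local search. The difficulty is to lead the algorithm to such an optimum from a random start. We use that for $\beta\le2$ a small block of vertices is optimized much faster than a large one. Blocks of very different sizes therefore settle one after the other, and each can push the next to the wrong side.

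Fix an odd integer $L\ge3$. A template graph has $J=2L+1$ nodes, numbered $1,\dots,J$ in the order
\[
a,\ b,\ s_1,\ s_2,\ r_1,\ s_3,\ r_2,\ \dots,\ s_L,\ r_{L-1}.
\]
Node $s_i$ has a parameter $\eta_i\in(0,1/4]$, and node $r_i$ has a parameter $\eta_i'\in(0,1/4]$. We also write $\kappa_j$ for the parameter of the node with number $j\ge3$. The arcs are the following.
\begin{enumerate}[$\bullet$]
\item $a\to b$ of weight $4$, $s_1\to b$ of weight $1$, and $a\to s_L$ of weight $1-2\eta_L$;
\item for $i<L$, both $s_i\to s_{i+1}$ and $s_{i+1}\to s_i$, each of weight $1$;
\item for odd $i<L$, $r_i\to s_i$ of weight $2-4\eta_i$ and $r_i\to b$ of weight $2\eta'_i$;
\item for even $i<L$, $s_i\to r_i$ of weight $2-4\eta_i$ and $a\to r_i$ of weight $2\eta'_i$.
\end{enumerate}
For $j\ge1$ let $N_j=\exp((\ln n)^{1/(j+1)})$. Replace node $j$ by a block $V_j$ of $n_j=\lfloor n/N_j\rfloor=n^{1-o(1)}$ vertices. Replace an arc $j\to l$ of weight $w$ by all arcs from $V_j$ to $V_l$, each of weight $w/(n_jn_l)$. The blocks contain $o(n)$ vertices, and all other vertices are isolated.

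The \emph{trap} is the union of the blocks of $a$ and of all $s_i,r_i$ with odd $i$. For $x\subseteq V$ define $z(x)\in[-1,1]^J$ so that $(1+z_j)/2$ is the fraction of $V_j$ on which $x$ agrees with the trap. We denote the coordinates also by the names of their nodes. Let $c_i=b$ for odd $i$ and $c_i=a$ for even $i$. Then $f(x)=F(z(x))$, where
\begin{align*}
F={}&(1+a)(1+b)+\tfrac14(1+s_1)(1+b)+\tfrac12\left(\tfrac12-\eta_L\right)(1+a)(1-s_L)\\
&+\sum_{i<L}\Big(\tfrac12(1+s_is_{i+1})+\left(\tfrac12-\eta_i\right)(1+r_i)(1-s_i)+\tfrac12\eta_i'(1+r_i)(1+c_i)\Big).
\end{align*}
This polynomial is affine in each coordinate. If $F_1$ and $F_2$ are its homogeneous parts of degree one and two, then
\begin{equation}\label{eq:radial}
F(z)-F(\lambda z)=(1-\lambda)\big(F_1(z)+(1+\lambda)F_2(z)\big)\qquad\text{for all }\lambda\in[-1,1].
\end{equation}

Choose $\Lambda\ge1$, depending only on $L$, such that for all parameter values the functions $F$, $F_1$, $F_2$ and $\partial_lF$ are $\Lambda$-Lipschitz on $[-1,1]^J$ in the $\ell_1$-norm. We now fix the parameters by
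\[
\kappa_2=\frac1{10},\qquad\sigma_j=\frac{\kappa_{j-1}}{20\Lambda}\quad(3\le j\le J+1),\qquad\kappa_j=\frac{\sigma_j\kappa_{j-1}}{10}\quad(3\le j\le J).
\]
The $\kappa_j$ decrease, and their sum is less than $1/4$. Evaluating $F$ at the all-ones vector $\mathbf 1$, and at the point with all $s_i=-1$ and all other coordinates $1$, gives
\begin{equation}\label{eq:values}
F(\mathbf 1)\le L+5,\qquad\opt\ge3L .
\end{equation}

For $3\le j\le J$ let $P_j$ be the segment of points $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$ in position $j$. Let $P_{J+1}=\{\mathbf 1\}$. The algorithm will follow these segments.

\begin{lemma}\label{lem:landscape}
The function $F$ has the following properties.
\begin{enumerate}[(1)]
\item If $z_3=\dots=z_J=0$, then $\partial_1F(z)\ge1/8$ and $\partial_2F(z)\ge1/8$.
\item On $P_j$ we have $\partial_lF\ge\kappa_{j-1}$ for all $l<j$. If $j\le J$, we also have $\partial_jF=\kappa_j$.
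\item On $P_j$ we have $F_1\ge1$ and $F_2\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Every term of $F$ is non-decreasing in $a$ and in $b$. The second term contributes $1/4$ to $\partial_2F$, and the third contributes at least $1/8$ to $\partial_1F$.

\emph{(2)} On $P_j$ we have $a=b=1$, so $\partial_1F,\partial_2F\ge2$. The coordinates are non-negative and non-increasing in their numbering. Consider a node with number $3\le l\le j$; all earlier coordinates equal $1$. If the node is $r_i$, then $\partial_lF=\eta_i'$. If it is $s_L$, then $\partial_lF=\eta_L$. If it is $s_i$ with $i<L$, then
\[
\partial_lF=\tfrac12(1+s_{i+1})-\left(\tfrac12-\eta_i\right)(1+r_i)=\eta_i(1+r_i)+\tfrac12(s_{i+1}-r_i)\ge\eta_i,
\]
with equality when $l=j$.

\emph{(3)} Put $s_{L+1}=0$. Since $s_i\ge r_i\ge s_{i+2}$, we have $\sum_{i<L}(s_i-r_i)\le2$. Dropping non-negative terms gives $F_1\ge a+b-\frac12\sum_{i<L}(s_i-r_i)\ge1$. Similarly, $F_2\ge ab-\frac14+\frac12\sum_{i<L}s_i(s_{i+1}-r_i)\ge0$.
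\end{proof}

From now on let $1<\beta\le2$, and let $\delta>0$ be a sufficiently small constant depending on $L$. Put $h_j=N_j^{2-\beta}$ if $\beta<2$, and $h_j=\ln N_j$ if $\beta=2$. Then $h_j=n^{o(1)}$ and $h_j/h_{j+1}\to\infty$. Summing the power law shows that, for every constant $c>0$ and a random mask $M$,
\begin{equation}\label{eq:moments}
\sum_{k\le cN_j}kp_k=\Omega(h_j),\qquad\expect{\min\{|M|,N_j\}}=\bigo{h_j}.
\end{equation}
Define deadlines $t_1=0$ and $t_j=\lceil n/\sqrt{h_jh_{j+1}}\,\rceil$ for $2\le j\le J$. They satisfy
\begin{equation}\label{eq:deadlines}
t_{j-1}=o(t_j),\qquad n/h_j=o(t_j),\qquad t_j=o(n/h_{j+1}).
\end{equation}
Call a solution \emph{$j$-active} if some $l\le j$ has $1-z_l\ge\delta/(2J)$ and $\partial_lF(z)\ge\kappa_J/2$.

\begin{lemma}\label{lem:events}
Fix $0<\xi<1$. With probability $1-o(1)$, all of the following hold.
\begin{enumerate}[(1)]
\item For $1\le t\le\exp(n^\xi)$ we have $\|z(x_{t-1}\oplus M_t)-\lambda_tz(x_{t-1})\|_1\le\delta$, where $\lambda_t=1-2|M_t|/n$.
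\item For $2\le j\le J$ and $t\le t_j$ we have $\sum_{l>j}|z_l(x_t)|\le\delta$.
\item For $2\le j\le J$, some solution $x_t$ with $t_{j-1}\le t\le t_j$ is not $j$-active.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Condition on $x_{t-1}$ and $|M_t|$. Coordinate $l$ of the offspring has mean $\lambda_tz_l(x_{t-1})$. For a fixed $B\subseteq V_l$, the number $|M_t\cap B|$ is distributed as the number of successes in $|B|\le n_l$ draws without replacement. Apply Lemma~\ref{lem:hoeffding} to the part of $V_l$ where $x_{t-1}$ agrees with the trap, and to the rest of $V_l$. It shows that coordinate $l$ deviates by more than $\delta/J$ with probability $\exp(-\Omega(n_l))$. As $n_l=n^{1-o(1)}$, a union bound over $l$ and $t$ applies.

\emph{(2)} It suffices to show, for each $l\ge3$, that $|z_l(x_t)|\le\delta/J$ for all $t\le t_{l-1}$. A mask meets $V_l$ with probability at most $\expect{\min\{1,|M|/N_l\}}=\bigo{h_ln_l/n}$. By \eqref{eq:deadlines}, the expected number of masks that meet $V_l$ up to time $t_{l-1}$ is $o(n_l)$. With probability $1-o(1)$ this number is at most $c'n_l$, where $c'=\delta^2/(4J^2)$.

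Condition on such a sequence of masks. Whichever masks are accepted, $x_t\cap V_l$ is one of at most $2^{c'n_l}$ candidates, each obtained from $x_0\cap V_l$ by flipping a fixed set. Each candidate is a uniformly random subset of $V_l$. By Lemma~\ref{lem:hoeffding}, it has $|z_l|>\delta/J$ with probability at most $2\exp(-2c'n_l)$. A union bound over the candidates proves the claim.

\emph{(3)} Consider a $j$-active solution with witness $l$, and put $c=\kappa_J/(8J\Lambda)$. At least $\delta n_l/(4J)$ vertices of $V_l$ disagree with the trap. For such a vertex $v$ and for $1\le k\le cN_l$, consider the event that $|M|=k$ and $M\cap V_l=\{v\}$. Its probability is at least $p_k\frac kn\big(1-\frac{kn_l}n\big)\ge\frac{kp_k}{2n}$.

Flipping $v$ alone gains at least $\kappa_J/n_l$. Given the event, each vertex outside $V_l$ is flipped with probability $(k-1)/(n-n_l)\le2k/n$. These further flips move $z$ by at most $4Jk/n\le4Jc/n_l$ in expected $\ell_1$-distance. So the offspring gains at least $\kappa_J/(2n_l)$ in conditional expectation.

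The events are disjoint, and the gain of the algorithm is the positive part of the gain of the offspring. Summing over $v$ and $k$ and using \eqref{eq:moments}, we see that a step from a $j$-active solution gains $\Omega(h_l/n)=\Omega(h_j/n)$ in expectation. The fitness never decreases and is bounded by a constant. Hence the expected number of times $t$ at which $x_t$ is $j$-active is $\bigo{n/h_j}=o(t_j-t_{j-1})$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $1<\beta\le2$, $\varepsilon>0$ and $0<\xi<1$. For all large $n$ there is a weighted directed graph on $n$ vertices on which, with probability $1-o(1)$, the \ea with $\pmut$ satisfies $f(x_t)\le(1/3+\varepsilon)\,\opt$ for all $t\le\exp(n^\xi)$.
\end{theorem}
\begin{proof}
Use the graph above with $L\ge2/\varepsilon$, and assume the three events of Lemma~\ref{lem:events}. The rest of the proof is deterministic, and constants in $\bigo\delta$ depend only on $L$.

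Let $\Delta_j(z)=\sum_{l\le j}(1-z_l)$. We divide the run into Phases $2,\dots,J+1$. Phase $2$ starts at time $0$. For $j\le J$, Phase $j$ ends, and Phase $j+1$ starts, as soon as $\Delta_j\le\delta$. We show by induction that Phase $j\le J$ ends by time $t_j$.

\emph{(Phase 2)} While $t\le t_2$ and $\Delta_2>\delta$, the solution is $2$-active by Lemma~\ref{lem:landscape}(1) and Lemma~\ref{lem:events}(2). By Lemma~\ref{lem:events}(3), the phase ends by time $t_2$.

\emph{(Phase $j\ge3$ stays near $P_j$)} Suppose that the phase starts by time $t_{j-1}$. We claim that during the phase, up to time $t_j$, the point $z(x_t)$ lies in
\[
U_j=\Big\{z\in[-1,1]^J:\ \Delta_{j-1}(z)\le\sigma_j,\quad z_j\ge-\sigma_j,\quad\textstyle\sum_{l>j}|z_l|\le\delta\Big\}.
\]
For $j=J+1$ we put $t_{J+1}=\exp(n^\xi)$, and we omit all conditions and terms that involve $z_j$.

Each point of $U_j$ is within distance $3\sigma_j$ of $P_j$. By Lemma~\ref{lem:landscape} and \eqref{eq:radial}, all $z\in U_j$ therefore satisfy
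\begin{equation}\label{eq:tube}
\partial_lF(z)\ge\frac{\kappa_{j-1}}2\quad(l<j),\qquad F(z)-F(\lambda z)\ge\frac{1-\lambda}2\quad(-1\le\lambda\le1).
\end{equation}
Let $z^*$ consist of $j-1$ ones followed by zeros. By Lemma~\ref{lem:events}(2), the phase starts within distance $2\delta$ of $z^*$, and inside $U_j$. From then on the fitness is at least $F(z^*)-2\Lambda\delta$.

Suppose that the current point $z$ lies in $U_j$. Raise its first $j-1$ coordinates to $1$, which can be done inside $U_j$. Then set the coordinates after $j$ to $0$. The resulting point has value $F(z^*)+\kappa_jz_j$. So \eqref{eq:tube} gives
\[
F(z^*)-2\Lambda\delta\le F(z)\le F(z^*)+\kappa_jz_j-\frac{\kappa_{j-1}}2\Delta_{j-1}(z)+\Lambda\delta .
\]
It follows that $z_j\ge-\bigo\delta$ and $\Delta_{j-1}(z)\le2\kappa_j/\kappa_{j-1}+\bigo\delta=\sigma_j/5+\bigo\delta$. For $j=J+1$ we get $\Delta_J(z)=\bigo\delta$.

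If the next offspring is accepted, Lemma~\ref{lem:events}(1) gives $F(\lambda z)+\Lambda\delta\ge F(z)$ for the factor $\lambda$ of its mask. By \eqref{eq:tube}, $1-\lambda\le2\Lambda\delta$. The point thus moves by at most $(1-\lambda)J+\delta=\bigo\delta$. For small $\delta$, the new point satisfies the first two conditions of $U_j$. It satisfies the third by Lemma~\ref{lem:events}(2). This proves the claim.

\emph{(Phase $3\le j\le J$ ends in time)} Every $z\in U_j$ with $\Delta_j(z)>\delta$ is $j$-active. Indeed, if $\Delta_{j-1}(z)>\delta/2$, then some $l<j$ is a witness by \eqref{eq:tube}. Otherwise $1-z_j>\delta/2$. Since $\partial_jF$ does not depend on $z_j$, we then have $\partial_jF(z)\ge\kappa_j-2\Lambda\delta\ge\kappa_J/2$, and $j$ is a witness. If the phase did not end by time $t_j$, all solutions between times $t_{j-1}$ and $t_j$ would be $j$-active. This contradicts Lemma~\ref{lem:events}(3).

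\emph{(Phase $J+1$)} From time $t_J=o(n)$ until time $\exp(n^\xi)$, the point lies in $U_{J+1}$. There $F\le F(\mathbf 1)$ by \eqref{eq:tube}. By elitism the same bound holds at all earlier times. By \eqref{eq:values}, the ratio is at most $(L+5)/(3L)\le1/3+\varepsilon$.
\end{proof}

\section{Conclusions}
The exponent of a heavy-tailed operator affects the approximation ratio of the \ea as well as its speed. For $1<\beta\le2$ the worst-case ratio in polynomial time is exactly $1/3$. For $\beta\ge2.46$ the algorithm passes $1/3$ in expectation within linearly many steps, and our guarantee approaches $\sqrt2-1$ as $\beta$ grows. On directed cuts the transition occurs exactly at $\beta=2$. We leave open whether exponents $2<\beta<2.46$ beat $1/3$ on all non-negative submodular functions, and we do not claim that the ratios $\alpha(R)$ are tight.

\begin{thebibliography}{99}
\bibitem{BFNS}
Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput. 44(5), 1384--1402 (2015)

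\bibitem{DJW}
Doerr, B., Johannsen, D., Winzen, C.: Multiplicative drift analysis. Algorithmica 64(4), 673--697 (2012)

\bibitem{DLMN}
Doerr, B., Le, H.P., Makhmara, R., Nguyen, T.D.: Fast genetic algorithms. In: Proc. GECCO, 777--784 (2017)

\bibitem{DJL}
Doerr, C., Janett, D.A., Lengler, J.: Tight runtime bounds for static unary unbiased evolutionary algorithms on linear functions. arXiv:2302.12338 (2023)

\bibitem{Edm}
Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, 69--87 (1970)

\bibitem{FMV}
Feige, U., Mirrokni, V.S., Vondr\'ak, J.: Maximizing non-monotone submodular functions. SIAM J. Comput. 40(4), 1133--1153 (2011)

\bibitem{FGQW}
Friedrich, T., G\"obel, A., Quinzan, F., Wagner, M.: Evolutionary algorithms and submodular functions: Benefits of heavy-tailed mutations. arXiv:1805.10902 (2018). Journal version: Natural Computing 20(3), 561--575 (2021)

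\bibitem{GGPS}
Graur, A., Gupta, A., Pittu, M.R., Svensson, O.: Non-adaptive submodular function maximization. arXiv:2612.43047 (2026)

\bibitem{Haj}
Hajiaghayi, M.T.: Fully dynamic unconstrained submodular maximization. arXiv:2610.38865 (2026)

\bibitem{Hoe}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58(301), 13--30 (1963)

\bibitem{OGV}
Oveis Gharan, S., Vondr\'ak, J.: Submodular maximization by simulated annealing. In: Proc. SODA, 1098--1116 (2011)

\bibitem{Qian}
Qian, C., Yu, Y., Tang, K., Yao, X., Zhou, Z.-H.: Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. Artif. Intell. 275, 279--294 (2019)
\end{thebibliography}

\end{document}
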